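# The Optimal Worst-Case Exponent of Matching Pursuit for Least Squares over All Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching Pursuit (MP) and Frank-Wolfe (FW) use the same linear oracle, but the known dimension-free rates of MP fall short of the $\mathcal O(1/t)$ rate of FW. We determine how much of this gap can be closed by the step-size alone. Our setting is least squares with an exact oracle and a target in the convex hull of a symmetric set of unit atoms. The optimal worst-case exponent $\beta^\star$ is given by an extremal problem for positive definite functions, and satisfies $2/3<\beta^\star<0.7$. A slowly vanishing shrinkage factor achieves suboptimality $\mathcal O(t^{-\beta})$ for every $\beta<\beta^\star$, improving on the previous exponent of about $0.61$. For every $\beta>\beta^\star$, there is a single infinite-dimensional instance on which, with adversarial tie-breaking, every sequence of real step-sizes has suboptimality $\Omega(t^{-\beta})$. The same extremal problem, with one constant changed, gives the exact worst-case exponent of every fixed shrinkage factor in $(0,1]$.

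## 1 Introduction

Matching Pursuit (Mallat and Zhang, 1993), also known as the pure greedy algorithm or least squares boosting, addresses problems of the form

$$
\operatorname*{minimize}_{x\in\operatorname{lin}(\mathcal A)}\ f(x)=\tfrac12\|y-x\|^2,\qquad y\in\overline{\operatorname{conv}}(\mathcal A).\tag{OPT}
$$

Here $\mathcal A=-\mathcal A$ is a set of *atoms* of norm at most one in a real Hilbert space. Each iteration adds to the iterate a multiple of the atom that correlates best with the residual.

FW uses the same oracle and solves (OPT) at rate $\mathcal O(1/t)$ with an absolute constant (Jaggi, 2013). Pedregosa, Négiar, Askari and Jaggi (2020) designed one backtracking rule for both methods and proved an $\mathcal O(1/t)$ rate for both. Their MP bound, however, involves the radius of a level set in the atomic norm, which can grow with the dimension or be infinite. Without such a constant, MP with exact line-search has worst-case rate about $t^{-0.36}$ (Klusowski and Siegel, 2023).

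Shorter steps improve this exponent, and Nelson and Temlyakov (2013) asked for the best possible rate of a greedy expansion. We answer this question, at the level of exponents, for expansions whose atoms are selected by the MP oracle.

Our **main contribution** is a pair of matching bounds. We define an exponent $\beta^\star\in(2/3,\,0.7)$ and show that *i)* one simple step-size rule attains every smaller exponent, and *ii)* no step-size rule attains a larger one. The lower bound covers adaptive, randomized, long and negative steps, so no choice of step-size gives MP the rate of FW. We also characterize the exponent of every constant shrinkage factor.

We describe the methods in §2 and state the results in §3. The proofs are in the appendices.

### 1.1 Related work

Table 1 lists the closest results. Exponents refer to the objective, so they are twice those usually quoted for the norm of the residual.

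| Work | Step-size | Guaranteed exponent | Matching lower bound |
|---|---|---|---|
| DeVore and Temlyakov (1996) | exact line-search | $1/3$ | no |
| Sil'nichenko (2004); Klusowski and Siegel (2023) | exact line-search | $\approx0.36$ | yes |
| Temlyakov (2007) | small shrinkage factor | any $\beta<1/2$ | no |
| Nelson and Temlyakov (2013) | small shrinkage factor | up to $\approx0.61$ | no |
| *This work* | shrinkage factor $s\in(0,1]$ | any $\beta<\beta(s)$ | yes |
| *This work* | best possible rule | any $\beta<\beta^\star$ | yes, for all step-sizes |

**Table 1:** Dimension-free rates $\mathcal O(t^{-\beta})$ for MP on (OPT).

Shrinkage was introduced in boosting by Friedman (2001). The value $0.61$ is the limit of the Nelson–Temlyakov bound as the factor tends to zero; see also Klusowski and Siegel (2023). Lower bounds for exact line-search go back to Livshitz and Temlyakov (2003) and Livshits (2009). To our knowledge, no earlier result excluded the rate $\mathcal O(1/t)$ for a general step-size rule.

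Methods that modify earlier coefficients do attain $\mathcal O(1/t)$. Examples are the relaxed, orthogonal and rescaled greedy algorithms (DeVore and Temlyakov, 1996; Petrova, 2015). See Temlyakov (2025) for a survey.

Our proofs borrow several ideas:

- Measuring progress against the sum of the step-sizes goes back to DeVore and Temlyakov (1996), and comparing residuals at two times to Sil'nichenko (2004).
- Self-similar hard trajectories appear in Livshits (2009) and Klusowski and Siegel (2023).
- Freund, Grigas and Mazumder (2017) interpret MP as a subgradient method.
- Giving each new atom a fresh coordinate follows Nemirovski and Yudin (1983).

**Notation.** We write $r_t=y-x_t$ for the residual and $h_t=\frac12\|r_t\|^2$ for the suboptimality. A continuous even function $\kappa:\mathbb R\to\mathbb R$ is *positive definite* if every matrix $[\kappa(u_i-u_j)]_{i,j}$ is positive semidefinite.

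## 2 Methods

### 2.1 Update direction

Starting from $x_0=0$, MP performs

$$
d_t\in\operatorname*{argmax}_{d\in\mathcal A}\langle r_t,d\rangle,\qquad g_t=\langle r_t,d_t\rangle,\qquad x_{t+1}=x_t+\gamma_td_t .
$$

A *run* is any sequence satisfying these relations. In particular, the maxima are assumed to be attained.

### 2.2 Step-size rules

A *shrinkage rule* sets $\gamma_t=s_tg_t$ with $s_t\in(0,1]$. For unit atoms, $s_t=1$ is exact line-search.

Backtracking is also a shrinkage rule. For unit atoms, the procedure of Pedregosa et al. (2020) tries $\gamma=g_t/M$, and its sufficient decrease test holds on (OPT) exactly when $M\ge1$. Hence $s_t=1/L_t$, where $L_t$ is the accepted Lipschitz estimate. If the estimate starts at $L_{-1}\ge1$ and is not allowed to decrease, the factor is constant and equal to $1/L_{-1}$.

The rule that we prove optimal lets the estimate grow slowly:

$$
\gamma_t=\frac{g_t}{\log(t+3)}.\tag{1}
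$$

## 3 Analysis

### 3.1 The exponents

**Definition 1.** For $s\in[0,1]$ let $c_s=2/(2-s)$. A number $D>0$ is *$s$-admissible* if there is a function $k:[0,\infty)\to\mathbb R$, called a *profile*, such that

- $k(0)=0$, $k(1)=1$, and $k$ is $c_sD$-Lipschitz;
- its *kernel* $\kappa(v)=e^vk(e^{v/D})$ is positive definite.

Let $D(s)$ be the infimum of the $s$-admissible numbers, and set

$$
\beta(s)=\frac{D(s)}{1+D(s)},\qquad \beta^\star=\beta(0).
$$

The constraints weaken as $s$ grows, so $\beta(s)$ is non-increasing.

**Theorem 1.** *We have $2.01\le D(0)\le2.32$. In particular, $2/3<\beta^\star<0.7$.*

### 3.2 Convergence rates

**Theorem 2.** *Let $s\in[0,1]$ and $0<\beta<\beta(s)$. There are constants $n$ and $C$, depending only on $s$ and $\beta$, such that every run of a shrinkage rule on (OPT) with $|s_t-s|\le1/n$ for all $t$ satisfies*

$$
h_t\le C\Big(1+\sum_{i<t}s_i\Big)^{-\beta}.
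$$

*Moreover, for every $\beta<\beta^\star$, rule (1) satisfies $h_t\le C_\beta(t+1)^{-\beta}$, where $C_\beta$ depends only on $\beta$.*

### 3.3 Lower bounds

**Theorem 3 (Constant shrinkage).** *Let $s\in(0,1]$ and $\beta>\beta(s)$. There are an instance of (OPT) with unit atoms, a run with $\gamma_t=sg_t$, and a constant $c>0$ such that $h_t\ge c(t+1)^{-\beta}$ for all $t$.*

**Theorem 4 (Arbitrary step-sizes).** *Let $\beta>\beta^\star$. There are an instance of (OPT) with unit atoms, a constant $c>0$, and a choice of the maximizers $d_t$ depending only on $\gamma_0,\dots,\gamma_{t-1}$, such that every real sequence $(\gamma_t)$ gives*

$$
h_t\ge c(t+1)^{-\beta}\qquad\text{for all }t\ge0.
$$

### 3.4 Discussion

*Optimality.* By Theorems 2 and 4, $\beta^\star$ is the supremum of the exponents that a step-size rule can guarantee. The residual norm of rule (1) is $\mathcal O(t^{-1/3})$, while no rule guarantees $\mathcal O(t^{-0.35})$.

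*Constant shrinkage.* By Theorems 2 and 3, a constant factor $s$ has exponent exactly $\beta(s)$, and $\beta(s)\to\beta^\star$ as $s\to0$. The Nelson–Temlyakov bound is therefore not sharp for small $s$. For backtracking, a large overestimate of the Lipschitz constant has a better worst-case exponent than the true constant.

*Source of the improvement.* Evenness of the kernel means $k(1/x)=x^{2D}k(x)$. Together with the Lipschitz condition, it gives
$$
\min_{0<x<1}\big(x^{2D+1}+1/x\big)\ge1+\frac1{c_sD}.
$$
This condition reproduces the earlier values $0.36$ for $s=1$ and $0.61$ for $s=0$. Positive definiteness is the additional constraint, and our lower bounds show that no further constraint affects the exponent.

*Dimension.* The instance of Theorem 4 is fixed before the step-sizes are chosen, and its space is non-separable. For a deterministic rule that sees only $y$ and the returned atoms, we may discard all atoms except those returned and the two that represent $y$, together with their negatives. The bound up to time $T$ then holds in dimension at most $T+2$.

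## 4 Conclusion and Future Work

We have identified the best dimension-free exponent that step-size selection can give MP on least squares, and a simple rule that attains it up to subpolynomial factors.

Several questions remain. We do not know a closed form for $\beta^\star$, or whether the rate $\mathcal O(t^{-\beta^\star})$ itself is attainable. The constants in Theorem 2 come from a compactness argument and are not explicit. We have also not treated approximate oracles.

---

# Supplementary material

**Outline.**

- Appendix A collects basic properties of kernels.
- Appendices B and C prove Theorems 1 and 2.
- Appendix D constructs kernels that satisfy the constraints with slack.
- Appendices E and F use these kernels to prove Theorems 3 and 4.

## Appendix A. Basic definitions and properties

Given $D>0$, we always write $\nu=1+1/D$, so that $D/(1+D)=1/\nu$. Define

$$
\Phi_\kappa(v)=e^{-\nu v}\big(\kappa(v)-\kappa'(v)\big).
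$$

If $\kappa(v)=e^vk(e^{v/D})$, then $\Phi_\kappa(v)=-k'(e^{v/D})/D$. Hence a locally Lipschitz, positive definite $\kappa$ is the kernel of an $s$-admissible profile if and only if

$$
\kappa(0)=1,\qquad|\Phi_\kappa|\le c_s\ \text{ a.e.},\qquad\kappa(v)=\mathcal O(e^{\nu v}).\tag{2}
$$

By Bochner's theorem, a positive definite $\kappa$ with $\kappa(0)=1$ has the form $\kappa(v)=\int\cos(\xi v)\,d\mu(\xi)$ for a probability measure $\mu$. The *curve of $\kappa$* is $X(u)=(\cos\xi u,\sin\xi u)\in L^2(\mu;\mathbb R^2)$. It satisfies $\langle X(u),X(u+v)\rangle=\kappa(v)$. If $\kappa$ is smooth, then $X$ is smooth with bounded derivatives, and $Y=X-X'$ satisfies

$$
\langle X(u),Y(u+v)\rangle=e^{\nu v}\Phi_\kappa(v).\tag{3}
$$

**Lemma 1 (Averaging over scales).** *Let $r$ be a continuous curve on $(0,\infty)$ in a Hilbert space, with $0<M=\int_0^\infty b^{2D-1}\|r(b)\|^2db<\infty$. Suppose that $b'\mapsto\langle r(b),r(b')\rangle$ is $\ell(b)$-Lipschitz. Then*

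$$
k(x)=\frac1M\int_0^\infty b^{2D-1}\langle r(b),r(xb)\rangle\,db
$$

*satisfies $k(1)=1$, has a positive definite kernel, and has Lipschitz constant at most $M^{-1}\int_0^\infty b^{2D}\ell(b)\,db$.*

*Proof.* The function $x^Dk(x)$ is the normalized autocorrelation of $b^Dr(b)$ in $L^2(db/b)$ under dilation. It is therefore positive definite in $\log x$. The other claims are immediate. ∎

**Lemma 2.** *The kernel of a $0$-admissible profile is $C^2$ and satisfies $\kappa''(0)=-\nu$. Every $C^2$ positive definite $\kappa$ with $\kappa(0)=1$ and $\kappa''(0)=-\nu$ satisfies*

$$
|\Phi_\kappa(v)|\le(1+\nu v)e^{-\nu v}\qquad(v\ge0).\tag{4}
$$

*Proof.* For almost every small $v>0$, (2) gives $-\kappa'(v)\le e^{\nu v}-\kappa(v)=\mathcal O(v)$. Hence $1-\kappa(v)=\mathcal O(v^2)$. By Fatou's lemma $\mu$ has a finite second moment, so $\kappa\in C^2$. Since $\Phi_\kappa\le1=\Phi_\kappa(0)$, we get $0=\Phi_\kappa'(0)=-\nu-\kappa''(0)$. Inequality (4) follows from $|\kappa|\le1$ and $|\kappa'(v)|\le v\int\xi^2d\mu=\nu v$. ∎

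## Appendix B. Proof of Theorem 1

**Lower bound on $D(0)$.** The function $z\mapsto\arccos(1-z)^2/z$ has nonnegative Taylor coefficients, so it is convex on $[0,2]$. Bound it below by its tangent at $z=1$ and substitute $z=1-\cos\theta$. This gives, for all real $\theta$,

$$
\theta^2\ge A_0-\pi\cos\theta+A_2\cos2\theta,\qquad A_0=\frac\pi2+\frac{\pi^2}8,\quad A_2=\frac\pi2-\frac{\pi^2}8.
$$

Let $D$ be $0$-admissible. Put $\theta=\xi v$ and integrate against $\mu$. By Lemma 2,

$$
\nu v^2\ge A_0-\pi\kappa(v)+A_2\kappa(2v).
$$

For $v>0$ let $\Delta(v)=De^{-\nu v}-\kappa(v)$. By evenness, $\Delta(v)=e^{-v}(Dx-k(x))$ with $x=e^{-v/D}$. Since $Dx-k(x)$ is nonnegative and non-decreasing in $x$, we have $0\le\Delta(2v)\le\Delta(v)$. As $0<A_2<\pi$, it follows that

$$
\nu v^2+D\big(\pi e^{-\nu v}-A_2e^{-2\nu v}\big)\ge A_0.
$$

Taking $\nu v=5/4$ yields

$$
\frac{25}{16}\cdot\frac D{1+D}+0.873\,D\ge2.804.
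$$

The left side increases with $D$ and is below $2.8$ at $D=2.01$. Hence $D(0)\ge2.01$.

**Upper bound on $D(0)$.** We use the window of Bohman (1960),

$$
G(v)=\Big(1-\frac{\omega|v|}\pi\Big)\cos\omega v+\frac{\sin\omega|v|}\pi\quad\text{for }|v|\le\frac\pi\omega,\qquad G(v)=0\ \text{ otherwise}.
$$

It is the normalized autocorrelation of one arch of a sine, so it is positive definite and log-concave. On $[0,\pi/\omega]$ it solves $G''+\omega^2G=(2\omega^2/\pi)\sin\omega v$. Write $x=\nu/\omega$ and $Q=2x/(\pi(1+x^2)^2)$. Integration by parts gives

$$
I:=\nu\int_0^\infty e^{-\nu v}G(v)\,dv=\frac{x^2}{1+x^2}+Q(1+e^{-\pi x}),
$$

$$
\nu\int_{\mathbb R}e^{-\nu v}G(v)\,dv=2Q(1+\cosh\pi x).
$$

Fix $x=0.785$, so that $Q\approx0.19131$ and $I\approx0.58883$. Set $\nu=I/(1-I)\approx1.4321$ and $\omega=\nu/x$. Then $(1+\nu)\int_0^\infty e^{-\nu v}G(v)\,dv=1$. Consequently

$$
\kappa=\tfrac{1+\nu}2\;e^{-\nu|\cdot|}*G
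$$

is positive definite, with $\kappa(0)=1$ and $\kappa(v)=\mathcal O(e^{\nu v})$.

It remains to check that $|\Phi_\kappa|\le1$. We have $\Phi_\kappa=\frac{1+\nu}2(e^{-\nu\,\cdot}G)*\Psi$, where $\Psi(v)=1-\nu$ for $v<0$ and $\Psi(v)=(1+\nu)e^{-2\nu v}$ for $v>0$. Therefore

$$
\Phi_\kappa\ge-\frac{\nu^2-1}\nu\,Q(1+\cosh\pi x)\approx-0.973>-1.
$$

Moreover,

$$
\Phi_\kappa'(v)=\nu(1+\nu)e^{-\nu v}\Big[G(v)-(1+\nu)\int_0^\infty e^{-\nu w}G(v-w)\,dw\Big].
$$

The bracket vanishes at $v=0$. By log-concavity, $G(v-w)/G(v)$ is non-decreasing in $v$ on $\{G>0\}$. Thus $\Phi_\kappa'\ge0$ for $v<0$ and $\Phi_\kappa'\le0$ for $v>0$, which gives $\Phi_\kappa\le\Phi_\kappa(0)=1$. By (2), $D=1/(\nu-1)<2.32$ is $0$-admissible. ∎

## Appendix C. Proof of Theorem 2

Let $a_t=\|r_t\|^2$ and $b_t=\sum_{i<t}\gamma_i$. Every shrinkage rule satisfies

$$
a_t-a_{t+1}\ge s_t(2-s_t)g_t^2,\qquad a_t=\langle r_t,y-x_t\rangle\le(1+b_t)g_t.\tag{5}
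$$

In particular $a_t\le1$ and $\gamma_t\le g_t\le1$.

**Lemma 3.** *If $D>0$ is not $s$-admissible, there is $n$ such that every run of a shrinkage rule with $|s_t-s|\le1/n$ satisfies $\|r_t\|\,b_t^D\le n$ for all $t$.*

*Proof.* Suppose that for each $n$ there are such a run and a time $T$ with $\|r_T\|b_T^D>n$. We will construct a profile for $D$.

*Making the total length finite.* By (5), $g_t>0$ for $t\le T$. Choose $0<\varepsilon\le\min_{t\le T}g_t/\|r_t\|$, and replace $\mathcal A$ by the closed convex hull of $\mathcal A$ and the ball of radius $\varepsilon$. The first $T$ steps remain valid, and all maxima are attained by weak compactness. Continue the run with the constant factor $s_0$. Since $g_t\ge\varepsilon\|r_t\|$, the residuals decay geometrically, and so $b_\infty<\infty$.

Let $r(b)$ interpolate linearly between the values $r(b_t)=r_t$, with $r(b)=0$ for $b\ge b_\infty$. Then $a(b)=\|r(b)\|^2$ is non-increasing. Lemma 1 applies with $\ell(b)=\max_{d\in\mathcal A}\langle r(b),d\rangle$. It gives a function $k_n$, with $M\ge a_Tb_T^{2D}/(2D)\to\infty$ as $n\to\infty$.

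*The Lipschitz constant.* We claim that, as $n\to\infty$,

$$
\int_0^\infty b^{2D}\ell(b)\,db\le\Big(\frac1{2-s}+o(1)\Big)\sum_tb_{t+1}^{2D}(a_t-a_{t+1}).\tag{6}
$$

If $s=0$, this follows from (5) and the bound $\ell\le(1+1/n)g_t$ on $[b_t,b_{t+1}]$. If $s>0$, convexity of $\ell$ on each such interval bounds the integral by

$$
\sum_tb_{t+1}^{2D}\,s_tg_t\,\frac{g_t+g_{t+1}}2\le\Big(s+\frac1n\Big)\sum_tb_{t+1}^{2D}g_t^2.
$$

Here we used $2g_tg_{t+1}\le g_t^2+g_{t+1}^2$ and $b_{t+1}\le b_{t+2}$. Now (5) gives (6) again.

The sum in (6) is at most $\int(b+1)^{2D}(-a'(b))\,db$. For every $R>0$, this is at most $(1+1/R)^{2D}\,2DM+(R+1)^{2D}$. Since $M\to\infty$, we obtain

$$
\frac1M\int_0^\infty b^{2D}\ell(b)\,db\le c_sD+o(1).
$$

*The value at zero.* Since $|\langle r(b),y\rangle|\le\ell(b)\le1$, splitting the integral at $R$ gives

$$
|k_n(0)|\le\frac{R^{2D}}{2DM}+\frac{c_sD+o(1)}R.
$$

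Hence $k_n(0)\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(k_n)$ converges locally uniformly. Its limit is an $s$-admissible profile for $D$, a contradiction. ∎

*Proof of Theorem 2.* Take $D=\beta/(1-\beta)<D(s)$ and $n$ from Lemma 3. While $a_t>0$, we have $1+b_t\le C_0a_t^{-1/(2D)}$ with $C_0=1+n^{1/D}$. By (5),

$$
a_{t+1}\le a_t\big(1-s_ta_t^\nu/C_0^2\big),\qquad\text{and so}\qquad a_{t+1}^{-\nu}\ge a_t^{-\nu}+s_t/C_0^2.
$$

Summing proves the first claim, since $1/\nu=\beta$.

For rule (1), choose a positive $\beta'\in(\beta,\beta^\star)$ and the corresponding $n$ for $s=0$. Let $t_0$ satisfy $\log(t_0+3)\ge n$. Since $r_{t_0}/(1+t_0)\in\overline{\operatorname{conv}}(\mathcal A)$, the first claim applies to the rescaled run starting at $t_0$. It gives $h_t=\mathcal O((t/\log t)^{-\beta'})=\mathcal O(t^{-\beta})$. ∎

## Appendix D. Kernels with slack

**Lemma 4.** *Let $k_0$ be an $s$-admissible profile for $D_0$, and let $D>D_0$. Then $D$ has an $s$-admissible profile $k$ with the following properties.*

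1. *If $s>0$, its Lipschitz constant is strictly less than $c_sD$.*
2. *If $s=0$ and $k_0'<D_0$ on $(x_0,1]$ for some $x_0\in(0,1)$, then $k'<D$ on $(x_0/(1+1/D_0),1]$.*

*Proof.* Let $X$ be the curve of the kernel of $k_0$, and put $q(b)=(1-c_sD_0(b-1))_+$. Define

$$
r(b)=b^{-D_0}X(D_0\log b)\quad(b\le1),\qquad r(b)=q(b)\,r(1)\quad(b>1).
$$

Let $m(b)=-\frac12\frac d{db}\|r(b)\|^2$. It equals $D_0b^{-2D_0-1}$ for $b<1$ and $c_sD_0\,q(b)$ for $b>1$. Since $D>D_0$, the integral $M$ of Lemma 1 is finite, and $\int b^{2D}m(b)\,db=DM$.

Write $K_b(b')=\langle r(b),r(b')\rangle$, and first let $b\le1$. For $b'\le1$ we have $K_b(b')=b^{-2D_0}k_0(b'/b)$. For $b'>1$ we have $|K_b'|\le c_sD_0b^{-D_0}$. Thus $K_b$ is $c_sD_0b^{-2D_0-1}$-Lipschitz, which is $c_sm(b)$ for $b<1$. For $b>1$, the function $K_b=q(b)K_1$ is $m(b)$-Lipschitz. In all cases $K_b(0+)=0$.

Lemma 1 therefore gives an $s$-admissible profile. When $s>0$ we have $c_s>1$, so the range $b>1$ makes the Lipschitz bound strict. This proves the first claim.

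For $s=0$, both profiles are $C^1$ on $(0,\infty)$ by Lemma 2. Differentiate under the integral and discard the nonnegative contribution of $b<1$. This gives

$$
D-k'(x)\ge\frac1M\int_1^{1+1/D_0}b^{2D}q(b)\big(D_0-K_1'(xb)\big)\,db.
$$

The integrand is nonnegative. It is positive when $xb>x_0$, because $K_1'=k_0'$ on $(0,1)$ and $K_1'\le0$ on $(1,\infty)$. This proves the second claim. ∎

When $s=0$, the constraint $\Phi_\kappa\le1$ is always tight at the origin. The next lemma obtains quadratic slack there and uniform slack elsewhere.

**Lemma 5.** *Let $D>D(0)$. There are $\alpha\in(0,1)$ and a smooth, compactly supported, positive definite $\kappa$ with $\kappa(0)=1$, $\kappa''(0)=-\nu$ and*

$$
-1+\alpha\le\Phi_\kappa(v)\le1-\alpha\min\{v^2,1\}\qquad\text{for all }v.\tag{7}
$$

*Proof.* **Step 1: slack.** The Gaussian $N(v)=e^{-\nu v^2/2}$ satisfies

$$
\Phi_N(v)=(1+\nu v)e^{-\nu v}N(v)\le N(v).
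$$

Choose $V\ge1$ with $|\Phi_N|\le1/2$ outside $[-V,V]$.

Take a $0$-admissible $D_0<D$. Its profile has $k_0'(1)=-D_0$, so the hypothesis of Lemma 4(2) holds for some $x_0<1$. Apply that lemma along sufficiently many values $D_0<D_1<\dots<D_n=D$. Each application divides $x_0$ by at least $1+1/D$. We obtain an admissible kernel $\kappa_1$ for $D$ with $\Phi_{\kappa_1}>-1$ on $[-V,0]$. By (4), this also holds on $[0,V]$.

For small $\varepsilon>0$, the kernel $\kappa_2=(1-\varepsilon)\kappa_1+\varepsilon N$ then satisfies

- $\Phi_{\kappa_2}>-1$ on $[-V,V]$;
- $\Phi_{\kappa_2}\le1-\varepsilon(1-N)$ everywhere.

**Step 2: smoothing and truncation.** Let $\chi\ge0$ be smooth, compactly supported and positive definite, with $\chi(0)=1$. Let $\varphi_\delta$ be the probability density proportional to $\chi(\cdot/\delta)$. Its Fourier transform takes values in $[0,1]$ and tends to $1$ as $\delta\to0$. Set

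$$
F_\delta(v)=(1-\varepsilon)(\kappa_1*\varphi_\delta)(v)+\varepsilon_\delta e^{-\nu_\delta v^2/2},\qquad\kappa^\delta(v)=\chi(\delta v)F_\delta(v).
$$

Choose $\varepsilon_\delta$ and $\nu_\delta$ so that $\kappa^\delta(0)=1$ and $(\kappa^\delta)''(0)=-\nu$. Then $(\varepsilon_\delta,\nu_\delta)\to(\varepsilon,\nu)$. For small $\delta$, the kernel $\kappa^\delta$ is smooth, compactly supported and positive definite.

On $[-V,V]$, we have $\Phi_{\kappa^\delta}\to\Phi_{\kappa_2}$ uniformly. Outside this interval we use

$$
\Phi_{\kappa^\delta}(v)=\chi(\delta v)\Phi_{F_\delta}(v)-\delta\chi'(\delta v)e^{-\nu v}F_\delta(v).
$$

Here $e^{-\nu v}F_\delta(v)$ is uniformly bounded, and $|\Phi_{\kappa_1*\varphi_\delta}|\le\int e^{-\nu v}\varphi_\delta(v)\,dv\to1$. Hence $|\Phi_{\kappa^\delta}|\le1-\varepsilon/2+o(1)$ uniformly outside $[-V,V]$.

**Step 3: the origin.** It remains to prove the upper bound in (7) on $[-1,1]$. On $[0,1]$ it follows from (4). For an even function $F$ and $w\in[0,1]$, put

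$$
\mathcal TF(w)=F(w)+F'(w)-F(0)-F''(0)w.
$$

For both $\kappa=\kappa_2$ and $\kappa=\kappa^\delta$, we have $\Phi_\kappa(-w)=e^{\nu w}(1-\nu w+\mathcal T\kappa(w))$. By Step 1, it suffices to show that $\mathcal T\kappa^\delta\le\mathcal T\kappa_2+o(1)w^2$ uniformly on $[0,1]$.

Changing the parameters of the Gaussian changes $\mathcal T$ by $o(1)w^2$. Multiplying by $\chi(\delta\,\cdot)$ changes it by $\mathcal O(\delta^2w^2)$. For the convolution, observe that

$$
\mathcal T[\cos(\xi\,\cdot)](w)=\cos\xi w-1+\xi(\xi w-\sin\xi w)\ge-\xi^2w^2/2.
$$

If $\mu_1$ is the measure representing $\kappa_1$, dominated convergence gives

$$
\mathcal T(\kappa_1*\varphi_\delta)-\mathcal T\kappa_1\le\frac{w^2}2\int(1-\hat\varphi_\delta(\xi))\,\xi^2d\mu_1(\xi)=o(1)w^2.
$$

Thus $\kappa=\kappa^\delta$ satisfies (7) for small $\delta$ and some $\alpha>0$. ∎

## Appendix E. Proof of Theorem 3

We may assume $\beta<1$. Let $D=\beta/(1-\beta)>D(s)$. Apply Lemma 4(1), convolve the kernel with $\varphi_\delta$ for small $\delta$, and renormalize. This gives a smooth positive definite $\kappa$ satisfying (2), with $|\Phi_\kappa|\le c'<c_s$. Let $X$ be its curve, and let $e_*,e_0,e_1,\dots$ be orthonormal vectors orthogonal to that curve.

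**The trajectory.** For small $\lambda>0$ define

$$
z_t=e^{-u_t}\big(X(u_t)+W_te_t\big),\qquad W_t=\lambda e^{-\nu u_t},\qquad u_0=0.
$$

Choose $u_{t+1}=u_t+\tau_t$ so that $\|z_t-z_{t+1}\|^2=s\langle z_t,z_t-z_{t+1}\rangle$. After multiplication by $e^{2u_t}$, this equation reads

$$
W_t^2\big(2+\mathcal O(\tau_t)\big)+\mathcal O(\tau_t^2)=s(\tau_t+W_t^2).
$$

By the intermediate value theorem, it has a solution $\tau_t=\frac{2-s}sW_t^2(1+\mathcal O(\lambda^2))$. All error terms are uniform in $t$.

Put $\gamma_t=\|z_t-z_{t+1}\|$, $d_t=(z_t-z_{t+1})/\gamma_t$ and $g_t=\langle z_t,d_t\rangle$. Then

$$
sg_t=\gamma_t=\sqrt2\,\lambda e^{-(\nu+1)u_t}\big(1+\mathcal O(\lambda^2)\big).
$$

**The atom $d_t$ is a maximizer.** For $i\notin\{t-1,t\}$, identity (3) gives

$$
|\langle z_t,d_i\rangle|=\frac{e^{-(\nu+1)u_t}}{\gamma_i}\Big|\int_{u_i}^{u_{i+1}}e^{(\nu-1)u}\Phi_\kappa(u-u_t)\,du\Big|\le\frac{c'}{c_s}\,g_t\big(1+\mathcal O(\lambda^2)\big).
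$$

Also $\langle z_t,d_{t-1}\rangle=(1-s)g_{t-1}$. For small $\lambda$, both quantities are less than $g_t$.

**The target.** Since $\kappa(-u)=\mathcal O(e^{-\nu u})$, there is $B\ge\|z_0\|$ with $|\langle z_t,z_0\rangle|\le Bg_t$ for all $t$. Let $y=z_0/B$. Let $\mathcal A$ consist of the vectors $\pm d_i$ and $\pm(y\pm\sqrt{1-\|y\|^2}\,e_*)$. Then $y\in\operatorname{conv}(\mathcal A)$, and $r_t=z_t/B$ is a run with shrinkage factor $s$.

Finally, $e^{2\nu u_{t+1}}-e^{2\nu u_t}=\mathcal O(\lambda^2)\le1$. Hence $\|z_t\|^2\ge e^{-2u_t}\ge(1+t)^{-1/\nu}=(1+t)^{-\beta}$. ∎

## Appendix F. Proof of Theorem 4

We may assume $\beta<1$. Let $D=\beta/(1-\beta)>D(0)$, so that $\beta=1/\nu$. We first build a set of short atoms on which all steps of bounded relative size are slow. We then extend these atoms to unit vectors in such a way that any other step only makes the oracle repeat its last atom.

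### F.1 Bounded steps

**Lemma 6.** *There is $\alpha_0\in(0,1)$ with the following property. For every $\Lambda>0$ there are a symmetric set $\mathcal P$ of vectors of norm at most $\Lambda$ in a Hilbert space $H_0$, a point $\rho_0\in\mathcal P$, and a constant $c>0$, as follows. Write $J(\rho)=\sup_{p\in\mathcal P}\langle\rho,p\rangle$. For any $\theta_0,\theta_1,\dots\in[0,3]$, one can choose $p_j\in\mathcal P$, depending only on $\theta_0,\dots,\theta_{j-1}$, so that the sequence*

$$
\rho_{j+1}=\rho_j-\theta_jJ(\rho_j)p_j
$$

*satisfies*

1. *$\langle\rho_j,p_j\rangle=J(\rho_j)>0$;*
2. *$\langle\rho_j,p_i\rangle\ge-(1-\alpha_0)J(\rho_j)$ for $i<j$;*
3. *$\|\rho_j\|^2\ge c(1+j)^{-\beta}$.*

*Proof.* Take $\kappa$ and $\alpha$ from Lemma 5, with $\kappa$ supported in $[-R,R]$, and let $X$ be its curve. Then $\|X\|=1$, $X\perp X'$ and $\|X'\|^2=\nu$. Let $E_u$ be the closed span of $\{X(u'):u'\le u\}$, which contains $X'(u)$. Put

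$$
Z_u=E_{u+1}\cap\{X(u),X'(u)\}^\perp.
$$

For $z\in Z_{u+v}$ we have

$$
e^{-\nu v}|\langle X(u),z\rangle|\le C\|z\|\min\{v^2,1\}.
$$

Indeed, this is Taylor's formula for $|v|\le1$. The left side vanishes for $v<-R-1$, and it is at most $e^{\nu(R+1)}\|z\|$ otherwise.

By (3) and (7), we can therefore fix $\varepsilon\in(0,1)$ such that, whenever $z\in Z_{u+v}$ and $\|z\|\le\varepsilon$,

$$
-1+\frac\alpha2\le e^{-\nu v}\langle X(u),Y(u+v)+z\rangle\le1-\frac\alpha2\min\{v^2,1\}.\tag{8}
$$

We also require $\varepsilon\sup_ue^{\nu u}|\kappa(u)|\le1/2$.

For small $\lambda>0$ define

$$
\mathcal P_+=\big\{\lambda e^{-\nu u}(Y(u)+z):u\ge0,\ z\in Z_u,\ \|z\|\le\varepsilon\big\}.
$$

Set $\rho_0=\lambda\varepsilon X(0)$ and $\mathcal P=\mathcal P_+\cup(-\mathcal P_+)\cup\{\pm\rho_0\}$. The radius of $\mathcal P$ is $\mathcal O(\lambda)$, hence at most $\Lambda$ for small $\lambda$. Implicit constants below depend only on $\kappa$ and $\varepsilon$.

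The component $z$ will correct deviations from the curve. We show by induction that each $\rho=\rho_j$ has the form

$$
\rho=m\,(X(u)+w),\qquad w\in E_{u+1/2}\cap Z_u,\qquad\|w\|\le W:=\lambda e^{-\nu u},\tag{9}
$$

with $m>0$ and $u\ge0$. This holds for $\rho_0$.

**The maximizer.** For $p=\lambda e^{-\nu(u+v)}(Y(u+v)+z)\in\mathcal P_+$,

$$
\frac{\langle\rho,p\rangle}{mW}=e^{-\nu v}\langle X(u),Y(u+v)+z\rangle+e^{-\nu v}\langle w,Y(u+v)+z\rangle.\tag{10}
$$

The last term is $\mathcal O(\lambda)$, because $u+v\ge0$. The choice $v=0$, $z=\varepsilon w/\|w\|$ gives the value $1+\varepsilon\|w\|$ (take $z=0$ if $w=0$). Thus $J(\rho)\ge mW$, and (8) gives

$$
\langle\rho,p\rangle\ge-(1-\alpha/4)J(\rho)\qquad\text{for all }p\in\mathcal P_+.
$$

For small $\lambda$, the elements of $-\mathcal P_+$, the points $\pm\rho_0$, and the elements of $\mathcal P_+$ with $|v|\ge1/4$ all have normalized value uniformly below $1$.

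For $|v|\le1/4$ we have $\rho\in E_{u+v+1}$. The projection of $\rho$ onto $Z_{u+v}$ is then obtained by removing its components along $X(u+v)$ and $X'(u+v)$, and it is continuous in $v$. So $J(\rho)$ is attained in $\mathcal P_+$, with $z$ a multiple of this projection. We take such a maximizer as $p_j$. This gives the first two claims, with $\alpha_0=\alpha/4$.

Since $w\perp Y(u)$, relations (8) and (10) imply, at this maximizer,

$$
1+\varepsilon\|w\|\le\frac{J(\rho)}{mW}\le1-\frac\alpha2v^2+\langle w,z\rangle+\mathcal O(|v|\,\|w\|).
$$

As $\langle w,z\rangle\le\varepsilon\|w\|$, we conclude that

$$
v=\mathcal O(W),\qquad\langle w,z\rangle\ge\varepsilon\|w\|-\mathcal O(W^2),\qquad J(\rho)=mW(1+\mathcal O(W)).\tag{11}
$$

**One step.** Put $\delta=\theta_jJ(\rho)We^{-\nu v}/m$, so that $0\le\delta=\mathcal O(W^2)$. Then

$$
U:=\rho_{j+1}/m=X(u)+w-\delta\,(Y(u)+z)+\mathcal O(\delta W).
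$$

By (11), the inner products of $z$ with $X(u)$ and $X'(u)$ are $\mathcal O(W)$. The function $F(\tau)=\langle U,X'(u+\tau)\rangle$ therefore satisfies

$$
F(0)=\nu\delta+\mathcal O(\delta W),\qquad F'(\tau)=-\nu+\mathcal O(W+|\tau|).
$$

It has a root $\tau=\delta(1+\mathcal O(W))\ge0$. Set $u^+=u+\tau$. We can then write $\rho_{j+1}=m^+(X(u^+)+w^+)$, with $w^+$ orthogonal to $X(u^+)$ and $X'(u^+)$, and

$$
m^+/m=\langle U,X(u^+)\rangle=1-\delta+\mathcal O(\delta W).\tag{12}
$$

The vector $w^+$ lies in the span of $\rho$, $X(u+v)$, $X'(u+v)$ and $X(u^+)$, hence in $E_{u^++1/2}$.

The distance from $U$ to the line through $X(u^+)$ is at most $\|U-(1-\delta)X(u^+)\|$. Since $(1-\delta)X(u^+)=X(u)-\delta Y(u)+\mathcal O(\delta W)$, this gives

$$
\|w^+\|\le\|w-\delta z\|+\mathcal O(\delta W).
$$

We distinguish two cases.

- If $\|w\|\ge W/2$, then (11) gives $\|w^+\|\le W-\varepsilon\delta+\mathcal O(\delta W)$.
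- If $\|w\|<W/2$, then $\|w^+\|\le W/2+\mathcal O(W^2)$.

The new radius is $\lambda e^{-\nu u^+}=W-\mathcal O(\delta W)$. For small $\lambda$, (9) is therefore preserved in both cases.

**The rate.** By (12), $\log m+u$ changes by $\mathcal O(\tau W)$ in one step. These changes sum to $\mathcal O(\lambda\int_0^\infty e^{-\nu u}du)$, so $m_j\ge\frac12m_0e^{-u_j}$ for small $\lambda$. Moreover, $e^{2\nu u}$ increases by $\mathcal O(\lambda^2)\le1$ in one step. Hence

$$
\|\rho_j\|^2\ge m_j^2\ge\tfrac14m_0^2(1+j)^{-1/\nu}.\qquad∎
$$

### F.2 The instance

Choose $\zeta\in(0,\alpha_0)$, and then $\Lambda>0$, such that

$$
(1-\alpha_0+\zeta)^2+4\zeta\le1-\zeta^2,\qquad\Lambda\le\frac\zeta8,\qquad e^{\Lambda^2(3+32\log(1/\zeta))}\le2.\tag{13}
$$

Take $\mathcal P$, $J$ and $\rho_0$ from Lemma 6.

A *node* is a finite, possibly empty, sequence with entries in $[0,3]$. Let $H_1$ have an orthonormal basis consisting of one vector for each node and one further vector $e_*$. On $H=H_0\oplus H_1$ define the seminorm

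$$
\sigma(\rho,n)=\big(J(\rho)^2+\|n\|^2/16\big)^{1/2}.
$$

It is $\frac14$-Lipschitz.

We attach a point $z_k=(\rho_k,n_k)$ and an atom $a_k$ to each node $(\theta_0,\dots,\theta_{k-1})$. Objects attached to its prefixes carry the indices $0,\dots,k-1$, and $e_k$ denotes its basis vector. Start from $z_0=(\rho_0,0)$. With $J_k=J(\rho_k)$, $\sigma_k=\sigma(z_k)$ and $p_k$ from Lemma 6, set

$$
\bar a_k=\frac{(J_kp_k,\ n_k/16)}{\sigma_k},\qquad a_k=\bar a_k+\omega_ke_k,\qquad z_{k+1}=z_k-\theta_k\sigma_ka_k,
$$

where $\omega_k=(1-\|\bar a_k\|^2)^{1/2}$. In components,

$$
\rho_{k+1}=\rho_k-\theta_kJ_kp_k,\qquad n_{k+1}=\Big(1-\frac{\theta_k}{16}\Big)n_k-\theta_k\sigma_k\omega_ke_k.\tag{14}
$$

Thus $(\rho_k)$ is the sequence of Lemma 6. The vector $n_k$ is a combination of $e_0,\dots,e_{k-1}$ with nonpositive coefficients. By Cauchy–Schwarz,

$$
\|\bar a_k\|\le\tfrac14,\qquad\|a_k\|=1,\qquad\langle z_k,a_k\rangle=\sigma_k,\qquad|\langle r,\bar a_k\rangle|\le\sigma(r)\quad(r\in H).\tag{15}
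$$

Let $y=z_0$. Let $\mathcal A$ consist of the atoms of all nodes, the two *target atoms* $y\pm\sqrt{1-\|y\|^2}\,e_*$, and the negatives of all these vectors. Then $y\in\operatorname{conv}(\mathcal A)$.

Call a node of length $k$ *legal* if $|\langle z_{i+1},a_i\rangle|\le\sigma_{i+1}$ for all $i<k$.

**Lemma 7.** *If $(\theta_0,\dots,\theta_{k-1})$ is legal and $\theta_k\in[0,3]$, then $|\langle z_{k+1},a_i\rangle|\le\sigma_{k+1}$ for all $i<k$.*

*Proof.* The coefficient of $e_i$ in $z_{k+1}$ is nonpositive, so (15) gives $\langle z_{k+1},a_i\rangle\le\sigma_{k+1}$.

For the other sign, put

$$
\Pi=\prod_{j=i+1}^k\Big(1-\frac{\theta_j}{16}\Big),\qquad S=\sum_{j=i+1}^k\theta_j,\qquad E=\langle\Pi\rho_{i+1}-\rho_{k+1},p_i\rangle.
$$

By (14), the projection of $n_{k+1}$ onto the span of $e_0,\dots,e_i$ is $\Pi n_{i+1}$. Together with legality, this gives

$$
-\langle z_{k+1},a_i\rangle=-\Pi\langle z_{i+1},a_i\rangle+\frac{J_i}{\sigma_i}E\le\Pi\sigma_{i+1}+\frac{J_i}{\sigma_i}E,\tag{16}
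$$

$$
\sigma_{k+1}^2\ge\Pi^2\sigma_{i+1}^2+J_{k+1}^2-\Pi^2J_{i+1}^2.\tag{17}
$$

Since $J$ is $\Lambda$-Lipschitz, $|J_{j+1}-J_j|\le\Lambda^2\theta_jJ_j$. As $\Lambda^2\le1/32$, it follows that $J_{k+1}\ge\sqrt\Pi\,J_{i+1}$. In particular, (17) gives $\sigma_{k+1}\ge\Pi\sigma_{i+1}$.

**Case 1: $\Pi>\zeta^2$.** From $\Pi\le e^{-S/16}$ we get $S\le32\log(1/\zeta)$ and $1-\Pi\ge\zeta^2S/16$. By (13), we have $J_j\le2J_i$ for $i\le j\le k$, and $\langle\rho_{i+1},p_i\rangle\ge J_i/2$. Therefore

$$
E=-(1-\Pi)\langle\rho_{i+1},p_i\rangle+\langle\rho_{i+1}-\rho_{k+1},p_i\rangle\le-\frac{\zeta^2}{32}SJ_i+2\Lambda^2SJ_i\le0.
$$

The claim follows from (16).

**Case 2: $\Pi\le\zeta^2$.** Now $\Pi J_{i+1}\le\zeta J_{k+1}$, so Lemma 6(2) gives $E\le(1-\alpha_0+\zeta)J_{k+1}$. Also $\sigma_{i+1}\le\frac74\sigma_i$, which implies $\sigma_{i+1}J_i/\sigma_i\le2J_{i+1}$. Using $J_i\le\sigma_i$, we obtain

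$$
\Big(\Pi\sigma_{i+1}+\frac{J_i}{\sigma_i}\max\{E,0\}\Big)^2\le\Pi^2\sigma_{i+1}^2+\big(4\zeta+(1-\alpha_0+\zeta)^2\big)J_{k+1}^2.
$$

By (13) and (17), the right side is at most $\sigma_{k+1}^2$. The claim again follows from (16). ∎

### F.3 The oracle

*Proof of Theorem 4.* We maintain the following invariant. At time $t$ there is a legal node of length $k\le t$ such that

$$
r_t=z_k-\xi a_k\qquad\text{for some }\xi\in\mathbb R.
$$

It holds at time $0$ with the empty node and $\xi=0$.

The residual $r_t$ is orthogonal to $e_*$ and to the basis vector of every node other than the current one and its prefixes. By (15) and $\rho_0\in\mathcal P$, every atom $d$ other than $\pm a_0,\dots,\pm a_k$ satisfies $|\langle r_t,d\rangle|\le\sigma(r_t)$. Also $\langle r_t,a_k\rangle=\sigma_k-\xi$.

**Case 1: $\xi\notin[0,3\sigma_k]$.** Then

$$
|\sigma_k-\xi|\ge\sigma_k+|\xi|/4\ge\sigma(r_t).
$$

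For $i<k$, legality and Lemma 7 give $|\langle z_k,a_i\rangle|\le\sigma_k$. Moreover, $|\langle a_k,a_i\rangle|=|\langle\bar a_k,a_i\rangle|\le1/4$. Hence $|\langle r_t,a_i\rangle|\le\sigma_k+|\xi|/4$ as well.

One of $\pm a_k$ is therefore a maximizer, and we return it. Any step-size preserves the invariant. In this case

$$
\|r_t\|^2=\|z_k\|^2+\xi(\xi-2\sigma_k)\ge\|\rho_k\|^2.
$$

**Case 2: $\xi\in[0,3\sigma_k]$.** Then $r_t=z_{k+1}$ for $\theta_k=\xi/\sigma_k$, so $\|r_t\|\ge\|\rho_{k+1}\|$. By Lemma 7, every atom other than $\pm a_k$ has inner product at most $\sigma_{k+1}$ with $r_t$, and $a_{k+1}$ attains this value.

- If $|\sigma_k-\xi|\ge\sigma_{k+1}$, one of $\pm a_k$ is a maximizer. We return it and keep the node.
- Otherwise the extended node is legal and $a_{k+1}$ is a maximizer. We return it and move to that node.

Again any step-size preserves the invariant.

Each returned atom depends only on the earlier step-sizes. In both cases, Lemma 6(3) gives $\|r_t\|^2\ge c(t+2)^{-\beta}$, which proves the theorem after adjusting $c$. ∎
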